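# A Short Proof of the Shape and Stability Theorems for Plane-Wave Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In plane-wave detection one seeks the direction and waveform of a traveling wave from its record along a line of receivers. For time-periodic signals, Symes showed that the differential semblance objective is quasiconvex on the physical range of directions when the data are consistent and sufficiently oscillatory, and that its critical points in this range are stable under noise. We give a short, self-contained proof. Testing the normal equation with two functions yields a differential inequality for the objective, and a cutoff estimate controls its only error term. The constants are explicit. When the semblance weight is at most 1 and the true direction is in the physical range, no oscillation hypothesis is needed. Two inequalities in the original statement are incorrect as printed; we prove corrected forms and show by example that the corrections are necessary.

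## 0 Introduction

This paper gives a new proof of the main result of Symes [1993], Theorems 2.9 and 2.10 of that report. A real signal $z(x,t)$, of period $T$ in $t$, is recorded for $|x|\le X$. It is believed to be close to a plane wave

$$z^*(x,t)=(u^*)'(t+s^*x),$$

and one wishes to recover $s^*$ and $u^*$. Up to sign, $s^*$ is the sine of the incidence angle, so its physical range is $[-1,1]$.

A direct least-squares fit has many local minima. Symes's remedy is to let the trial waveform vary with $x$ and to penalize the variation. This leads to the *differential semblance* objective

$$J_\sigma[s]=\min_u\left\{\|u_t(x,t+sx)-z\|^2+\sigma^2\|u_x\|^2\right\},\qquad \sigma>0 .$$

His Theorem 2.9 makes three assertions about consistent data $z=z^*$:

(a) for large $\sigma$, $J_\sigma$ is nearly constant away from $s^*$;

(b) for oscillatory $u^*$, $|J_\sigma'[s]|$ is bounded below by a multiple of $\sigma^2|s-s^*|$;

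(c) for sufficiently oscillatory $u^*$, $J_\sigma$ is quasiconvex on $[-1,1]$.

His Theorem 2.10 deduces that, for data with relative error $e$, the critical points in this range lie within $\mathrm{const.}\,e/\sigma$ of $s^*$.

The difficult part is (b). The original argument expands the minimizer in a double Fourier series and introduces an auxiliary boundary value problem. It then estimates the boundary values in $H^{-1/2}$ by breaking sums of sinc functions into monotone alternating pieces.

We do not compute the minimizer or its boundary values. The derivative $J_\sigma'$ is a multiple of $\langle u_t,u_x\rangle$. The normal equation expresses the components of $u_t$ and $u_x$ along the shifted data, and the total length of what remains, in terms of $J_\sigma$ itself. The Cauchy–Schwarz inequality therefore bounds the *derivative* of the objective in terms of its *value* (Lemma 2.2). The value is bounded below by one integration by parts (Lemma 2.1). These two facts give (b) and (c), and (a) follows by averaging over the receivers.

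The statement we prove differs from the printed one in two inequalities. In (a), a denominator $|s-s^*|$ must be squared, as it is at an earlier step of the original proof. In (b), the leading constant $8/\pi^2$ must be replaced by $2(1+\sigma^2|s-s^*|^2)^{-2}$. This constant is sharp; it is larger than $8/\pi^2$ near $s^*$ and smaller far away. We also make explicit how the smallness condition in (c) depends on $\sigma$. The examples ending Section 2 show that none of this can be avoided. They are not used in the proof.

Section 1 establishes smoothness and the gradient formula. Both results, and the substitution used to prove them, are due to Symes [1993]. We shorten the derivation by the usual variable projection argument (see Golub and Pereyra [2003]). The cutoff estimate is an instance of the classical device of bounding a minimum energy from below with a dual trial field (e.g. Prager and Synge [1947]). The passage from exact to noisy data is again Symes's, in the polarized form used in Symes [2021].

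Gockenbach and Symes [1997] use the detection problem to illustrate a dual formulation. Symes [2020], [2021] locates the stationary points for a single-trace transmission problem, in which the normal operator is a multiplication operator. I know of no proof of the present theorems other than the original one. All comparisons refer to the 1993 report; I have not seen the later journal version.

Let $\Omega=(-X,X)\times(\mathbb R/T\mathbb Z)$. The $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are defined by *mean values*, on $\Omega$ or on either factor. This is the normalization of the Parseval identities in Symes's proof; using integrals would multiply $J_\sigma$ by $2XT$. A bar denotes the mean over $x$. For periodic $f(t)$ we put

$$\omega_n=\frac{2\pi n}{T},\qquad \|f\|_k^2=\sum_n(1+\omega_n^2)^k|\hat f_n|^2,$$

and write $H^k_{per}$ for the corresponding space. Finally, $R_{k,1}=\|u^*\|_k/\|u^*\|_1$.

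## 1 The Differential Semblance Objective

Let $H$ be the space of real functions in $H^1(\Omega)$ with mean zero. By Poincaré's inequality it is a Hilbert space with the norm

$$\|u\|_{1,\sigma}^2=\|u_t\|^2+\sigma^2\|u_x\|^2 .$$

The shear $T_su(x,t)=u(x,t+sx)$ is an isometry of $L^2(\Omega)$ and an automorphism of $H$. With $g=T_{-s}z$, the objective is therefore

$$J_\sigma[s]=\min_{u\in H}\left\{\|u_t-g\|^2+\sigma^2\|u_x\|^2\right\}.$$

**Theorem 1.1** *Let $z\in L^2(\Omega)$ and $\sigma>0$. For each $s\in\mathbb R$ there is a unique minimizer $u=u[s]$. It is linear in $z$ and satisfies*

$$\langle u_t,\varphi_t\rangle+\sigma^2\langle u_x,\varphi_x\rangle=\langle g,\varphi_t\rangle\quad\text{for all }\varphi\in H^1(\Omega),\tag{1.1}$$

$$\|u\|_{1,\sigma}^2=\langle g,u_t\rangle=\|z\|^2-J_\sigma[s].\tag{1.2}$$

*In particular $\|u\|_{1,\sigma}\le\|z\|$. Moreover $J_\sigma\in C^\infty(\mathbb R)$, and*

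$$J_\sigma'[s]=-2\sigma^2\langle u_t,u_x\rangle.\tag{1.3}$$

*Proof.* The quantity minimized is $\|u\|_{1,\sigma}^2-2\langle g,u_t\rangle+\|z\|^2$. The Riesz representation theorem gives a unique minimizer, characterized by (1.1) for $\varphi\in H$. Adding a constant to $\varphi$ changes nothing. Taking $\varphi=u$ gives (1.2).

In terms of $v=T_su$, the same quantity is

$$Q(s,v)=\|v_t-z\|^2+\sigma^2\|v_x-sv_t\|^2 .$$

Its linear part in $v$ is independent of $s$. Its quadratic part is $\|T_{-s}v\|_{1,\sigma}^2$, which is coercive, and so is represented by an invertible operator on $H$. This operator is a polynomial in $s$. Hence the minimizer $v[s]$ is a smooth $H$-valued function, and $J_\sigma[s]=Q(s,v[s])$ is smooth. Since the $v$-derivative of $Q$ vanishes at $v[s]$,

$$J_\sigma'[s]=\frac{\partial Q}{\partial s}(s,v[s])=-2\sigma^2\langle v_t,v_x-sv_t\rangle=-2\sigma^2\langle u_t,u_x\rangle .$$

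q.e.d.

## 2 Shape and Stability

Fix $s^*\in\mathbb R$ and a nonconstant $u^*\in H^1_{per}$, and let $z^*(x,t)=(u^*)'(t+s^*x)$. We measure oscillation by the number

$$\kappa=\frac1{\|z^*\|^2}\sum_{n\ne0}\omega_n^2|\hat u^*_n|^2\,\frac{\tanh a_n}{a_n},\qquad a_n=\frac{X|\omega_n|}{\sigma}.$$

It is a weighted average of the numbers $(\tanh a_n)/a_n$, each of which is less than both $1$ and $1/a_n$. Since $\|z^*\|^2=(1-R_{0,1}^2)\|u^*\|_1^2$, we have

$$0<\kappa<1,\qquad \kappa\le\frac{\sigma\|u^*\|_{1/2}^2}{X\|z^*\|^2}=\frac{\sigma R_{1/2,1}^2}{X(1-R_{0,1}^2)} .\tag{2.1}$$

Through the proof of Theorem 2.3 we take $z=z^*$ and $s\ne s^*$. Write

$$\delta=s-s^*,\qquad p=\sigma|\delta|,\qquad G(x,t)=u^*(t-\delta x),$$

so that $G_t=g$ and $G_x=-\delta g$. Define $j$ and $\theta$ by

$$j=\frac{J_\sigma[s]}{\|z^*\|^2}=\frac{p^2}{1+p^2}\,(1-\theta).\tag{2.2}$$

We first bound the value of the objective from below.

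**Lemma 2.1** $\theta\le\kappa$. *In particular $j>0$.*

*Proof.* Fix $n\neq0$, and put $\omega=\omega_n$ and $\ell=\sigma/|\omega|$. The $n$th Fourier coefficient of $g$ in $t$ is $\gamma(x)=be^{-i\omega\delta x}$, where $b=i\omega\hat u_n^*$. Let $w\in H^1(-X,X)$ be the corresponding coefficient of $u_t$. This frequency contributes

$$E_n=\|w-\gamma\|^2+\ell^2\|w'\|^2$$

to $J_\sigma[s]$.

The cutoff $\chi(x)=1-\cosh(x/\ell)/\cosh(X/\ell)$ vanishes at $\pm X$ and satisfies $\chi-\ell^2\chi''=1$. Therefore

$$\|\chi\|^2+\ell^2\|\chi'\|^2=\bar\chi=1-\frac{\tanh a_n}{a_n}.$$

Put $\psi=\chi e^{-i\omega\delta x}$. Since $\ell|\omega\delta|=p$,

$$\|\psi\|^2+\ell^2\|\psi'\|^2=(1+p^2)\|\chi\|^2+\ell^2\|\chi'\|^2\le(1+p^2)\bar\chi .$$

Integration by parts and the Cauchy–Schwarz inequality give

$$p|b|\bar\chi=\ell\,|\langle\gamma',\psi\rangle|=\big|\langle \ell w',\psi\rangle+\langle w-\gamma,\ell\psi'\rangle\big|\le\big(E_n(1+p^2)\bar\chi\big)^{1/2}.$$

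Thus $E_n\ge p^2|b|^2\bar\chi/(1+p^2)$. Summing over $n\ne0$ yields $j\ge p^2(1-\kappa)/(1+p^2)$. q.e.d.

The next lemma converts information about the value into information about the derivative $j'=dj/ds$.

**Lemma 2.2** $\theta\ge0$, *and*

$$\big|\,\delta j'-2j(1-j)\,\big|\le p\,j\,\theta .$$

*Proof.* Scale so that $\|g\|=\|z^*\|=1$. By (1.2), and by (1.1) with $\varphi=G$,

$$\|u\|_{1,\sigma}^2=\langle u_t,g\rangle=1-j,\qquad \langle u_t,g\rangle-\sigma^2\delta\langle u_x,g\rangle=1 .$$

Hence

$$u_t=(1-j)\,g+A,\qquad \sigma u_x=-\frac{j}{\sigma\delta}\,g+B,$$

with $A$ and $B$ orthogonal to $g$. By Pythagoras' theorem,

$$\|A\|^2+\|B\|^2=(1-j)-(1-j)^2-\frac{j^2}{p^2}=j\theta .$$

As $j>0$, this shows that $\theta\ge0$. By (1.3),

$$\delta j'=-2\sigma\delta\,\langle u_t,\sigma u_x\rangle=2j(1-j)-2\sigma\delta\,\langle A,B\rangle ,$$

and $2|\langle A,B\rangle|\le\|A\|^2+\|B\|^2=j\theta$. q.e.d.

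We can now describe the shape of $J_\sigma$.

**Theorem 2.3** *Let $\sigma>0$ and $z=z^*$, with $u^*\in H^1_{per}$ nonconstant. Let $s\ne s^*$ and $p=\sigma|s-s^*|$.*

(a) *If $u^*\in H^{3/2}_{per}$, then*

$$0\le\|z^*\|^2-J_\sigma[s]\le\left(X^{-2}+X\right)\left\{\frac{R_{0,1}^2}{|s-s^*|^2}+\frac{R_{3/2,1}^2}{\sigma}\right\}\|u^*\|_1^2 .$$

(b) *The derivative satisfies*

$$\left|\frac{J_\sigma'[s]}{\sigma^2(s-s^*)\|z^*\|^2}-\frac{2}{(1+p^2)^2}\right|\le3\kappa .$$

(c) *Let $P>0$ and $M=\max\{2,\,P(P-1)^2\}$. Suppose that $M\kappa<2$, which is automatic if $P\le2$. Then for $p\le P$,*

$$\frac{J_\sigma'[s]}{s-s^*}\ge c\,\sigma^2\|z^*\|^2,\qquad c=\frac{(1-\kappa)(2-M\kappa)}{(1+P^2)^2}>0 .$$

*Hence $J_\sigma$ is strictly quasiconvex on the interval $|s-s^*|\le P/\sigma$, and $s^*$ is its only critical point there.*

*Remark.* We first explain how these statements give those of Symes's Theorem 2.9.

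His part (a) estimates $\|z^*\|-J_\sigma^{1/2}$. This quantity lies between $0$ and $(\|z^*\|^2-J_\sigma)^{1/2}$, so his estimate, with the denominator corrected, follows from ours.

For (b), note that (2.1) implies $\kappa\|z^*\|^2\le\sqrt\kappa\,\|z^*\|^2\le\sqrt{\sigma/X}\,R_{1/2,1}\|u^*\|_1^2$. Therefore

$$|J_\sigma'[s]|\ge\sigma^2|s-s^*|\,\|u^*\|_1^2\left\{\frac2{(1+p^2)^2}-2R_{0,1}^2-\frac{3}{\sqrt X}\sqrt\sigma\,R_{1/2,1}\right\}.$$

This contains the printed inequality, with leading constant $8/\pi^2$, whenever $1+p^2\le\pi/2$. For every larger $p$ the printed inequality fails (Example 2).

For (c), take $P=\sigma(1+|s^*|)$, so that the interval contains $[-1,1]$. By (2.1), $M\kappa<2$ once $\sqrt\sigma R_{1/2,1}$ and $R_{0,1}$ are small enough. If $\sigma\le1$ and $|s^*|\le1$, then $P\le2$ and every nonconstant waveform qualifies.

*Proof.* By (2.2), $1-j=(1+p^2\theta)/(1+p^2)$. Substitute this and (2.2) in Lemma 2.2, and divide by $p^2$:

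$$\frac{(1-\theta)\big(2-p(p-1)^2\theta\big)}{(1+p^2)^2}\;\le\;\frac{j'}{\sigma^2\delta}\;\le\;\frac{(1-\theta)\big(2+p(p+1)^2\theta\big)}{(1+p^2)^2}.\tag{2.3}$$

Here $0\le\theta\le\kappa<1$. Since $p(p\pm1)^2\le(1+p^2)^2$, both ends of (2.3) are within $3\theta$ of $2/(1+p^2)^2$. This proves (b).

The function $p(p-1)^2$ is at most $2$ on $[0,2]$ and increases thereafter, so it is at most $M$ on $[0,P]$. The left inequality in (2.3) now proves (c).

For (a), put $N=\|u\|_{1,\sigma}$ and $r=u-\bar u$. By (1.2),

$$\|z^*\|^2-J_\sigma[s]=N^2=\langle\bar u_t,\bar g\rangle+\langle r_t,g\rangle .$$

Since

$$\bar g(t)=\frac{u^*(t+\delta X)-u^*(t-\delta X)}{2\delta X},$$

the first term is at most $N\|u^*\|_0/(X|\delta|)$.

For the second term, Poincaré's inequality in $x$ gives $\|r\|\le2X\|u_x\|$. Also $\|r_t\|\le\|u_t\|$, so $\|r\|\,\|r_t\|\le XN^2/\sigma$. Writing $\hat r_n(x)$ for the Fourier coefficients of $r$ in $t$, and applying the Cauchy–Schwarz inequality, we obtain

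$$|\langle r_t,g\rangle|\le\Big(\sum_n|\omega_n|\,\|\hat r_n\|^2\Big)^{1/2}\|u^*\|_{3/2}\le\big(\|r\|\,\|r_t\|\big)^{1/2}\|u^*\|_{3/2}\le N\sqrt{X/\sigma}\,\|u^*\|_{3/2}.$$

Thus

$$N\le\frac{\|u^*\|_0}{X|\delta|}+\sqrt{X/\sigma}\,\|u^*\|_{3/2}.$$

Squaring and using the Cauchy–Schwarz inequality once more proves (a). q.e.d.

We turn to noisy data.

**Theorem 2.4** *Let $z^*$, $\sigma$, $P$ and $c$ be as in Theorem 2.3(c), with $M\kappa<2$. Form $J_\sigma$ from any $z\in L^2(\Omega)$, and put $e=\|z-z^*\|/\|z^*\|$. If $\sigma|s-s^*|\le P$ and $(s-s^*)J_\sigma'[s]\le0$, then*

$$|s-s^*|\le\frac3c\,\frac e\sigma .$$

*Remark.* With $P=\sigma(1+|s^*|)$ this covers every critical point in $[-1,1]$, and so gives Symes's Theorem 2.10. When $|s^*|\le1$ it also covers local minimizers at the endpoints. If $\kappa\le1/M$, then $3/c\le6(1+P^2)^2$, a bound independent of the waveform.

*Proof.* If $e>1$, the claim follows from $P\le(1+P^2)^2/2\le1/c$. Suppose then that $e\le1$ and $s\neq s^*$.

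Let $J^*_\sigma$ and $u^0$ be the objective and the minimizer at $s$ for the data $z^*$. By linearity, $d=u-u^0$ and $h=u+u^0$ are the minimizers for the data $z-z^*$ and $z+z^*$. Theorem 1.1 gives

$$\big|J_\sigma'[s]-(J_\sigma^*)'[s]\big|=\sigma^2\big|\langle d_t,h_x\rangle+\langle h_t,d_x\rangle\big|\le\sigma\|d\|_{1,\sigma}\|h\|_{1,\sigma}\le\sigma e(2+e)\|z^*\|^2 .$$

By Theorem 2.3(c) and the sign hypothesis, the left side is at least $c\sigma^2|s-s^*|\,\|z^*\|^2$. Since $2+e\le3$, the result follows. q.e.d.

As in Symes's Corollary 2.11, the waveform is recovered by averaging over the receivers, with the loss of one derivative.

**Corollary 2.5** *Under the hypotheses of Theorem 2.4, suppose that $u^*$ has mean zero, and let $u=u[s]$. Then*

$$\|\bar u-u^*\|\le\left(\frac{3X}{c\sigma}+\frac T{2\pi}\right)e\,\|z^*\| .$$

*Proof.* Taking $\varphi$ independent of $x$ in (1.1) shows that $\bar u_t$ is $\bar g$ minus its mean. Since $g-G_t=T_{-s}(z-z^*)$, it follows that $\|(\bar u-\bar G)_t\|\le e\|z^*\|$. The function $\bar u-\bar G$ has mean zero, so $\|\bar u-\bar G\|\le(T/2\pi)\,e\|z^*\|$. Finally, $\|\bar G-u^*\|\le X|s-s^*|\,\|z^*\|$, and Theorem 2.4 applies. q.e.d.

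We close with the examples that account for the differences from the printed theorem. Let $z=z^*$ with $u^*=\sin\omega t$ and $\omega=\omega_n>0$, and put $a=X\omega/\sigma$. Use the variable $y=\pm\omega x/\sigma$, with the sign chosen so that $e^{-i\omega\delta x}=e^{ipy}$. By (1.1), the function $W=w/b$, in the notation of Lemma 2.1, solves

$$W-W''=e^{ipy},\qquad W'(\pm a)=0 .$$

Thus

$$(1+p^2)\,W=e^{ipy}+p\sin(pa)\frac{\cosh y}{\sinh a}-ip\cos(pa)\frac{\sinh y}{\cosh a}.$$

By (1.2), $1-j$ is the mean of $We^{-ipy}$ over $[-a,a]$, that is,

$$1-j=\frac1{1+p^2}+\frac{p^2}{(1+p^2)^2}\cdot\frac{\coth a\,\sin^2(pa)+\tanh a\,\cos^2(pa)}{a}.\tag{2.4}$$

*Example 1: the square in (a) is necessary.* Take $\sigma=\omega^2$ and $|s-s^*|=\pi/(2X\omega)$, and let $\omega\to\infty$. Then $pa=\pi/2$ and $a\to0$, so (2.4) gives $j\to1-4/\pi^2$. However, $\|u^*\|_1/\|z^*\|\to1$ and

$$\frac{R_{0,1}^2}{|s-s^*|}+\frac{R_{3/2,1}^2}{\sigma}=O(1/\omega).$$

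The printed estimate, with the first power of $|s-s^*|$, would force $j\to1$.

*Example 2: the leading term in (b) is sharp.* Fix $\sigma$ and $s$, and let $\omega\to\infty$. Then $\kappa$, $R_{0,1}$ and $R_{1/2,1}$ tend to zero, and Theorem 2.3(b) gives

$$\frac{|J_\sigma'[s]|}{\sigma^2|s-s^*|\,\|u^*\|_1^2}\longrightarrow\frac2{(1+p^2)^2}.$$

The limit is less than $8/\pi^2$ when $1+p^2>\pi/2$. It tends to zero as $p\to\infty$, so no change of normalization would give a positive constant valid for all $p$.

*Example 3: the dependence on $P$ is necessary.* Fix $a$, and regard $j$ in (2.4) as a function of $p$. Put $p_k=k\pi/a$ and $q_k=(k+\frac12)\pi/a$. As $k\to\infty$,

$$p_k^2\big(1-j(p_k)\big)\to1+\frac{\tanh a}a,\qquad q_k^2\big(1-j(q_k)\big)\to1+\frac{\coth a}a .$$

Since $q_k/p_k\to1$, we have $j(q_k)<j(p_k)$ for large $k$. Also $j(0)=0<j(p_k)$, so $j$ is not quasiconvex on $[0,q_k]$ and has an interior maximum there. Thus even exact data can produce distant critical points, and Theorem 2.4 requires a bounded range of $s$.

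Now fix such a $k$, take $s^*=0$ and $\sigma=X\omega/a$, and let $\omega\to\infty$. Eventually $q_k<\sigma$, so $J_\sigma$ is not quasiconvex on $[-1,1]$. Yet $R_{0,1}\to0$ and $\sigma R_{1/2,1}^2\to X/a$, which can be made arbitrarily small by the choice of $a$. The smallness threshold in (c) must therefore depend on $\sigma$, as ours does through $M$.
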